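\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\w{\mathbf{w}}
\def\bb{\mathbf{b}}
\def\one{\mathbf{1}}
\def\id{\mathrm{id}}
\def\lk{\mathrm{lk}}
\def\qed{\hfill$\square$\medskip}

\begin{document}
\title{Minimum width of invariant deep neural networks under a finite group with and without matrix representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} The symmetry-enhanced deep neural network (sDNN) of Zhang, Li and Guo builds a finite symmetry group $G$ of a partial differential equation into the weights, whether or not $G$ acts on the $d$ independent variables by matrices. It is a universal approximator when its width is unlimited. In this paper, we ask how narrow it can be, and whether having a matrix representation matters. Width is counted per group element, depth is arbitrary, and derivatives up to order $m$ are approximated. For a matrix representation $V$, the minimum width is, for every $m$, the least number of copies of the regular representation that contain $V\oplus\R$. In particular, width one suffices for every nontrivial irreducible representation, in any dimension. For nonlinear actions the answer is different. A smooth change of coordinates can raise the minimum width of any nontrivial linear action to $d$, but not further, whereas some smooth involutions of $\R^d$, $d=5,9,13,\dots$, need width $d+1$. A change of coordinates can also lower it: for scalar rotations of large order, whose minimum width is $d/2$, the best coordinates give width $1$ for $m\le1$ and exactly $d/2+1-\lfloor\sqrt{d+1}\rfloor$ for $m=2$. We also determine the minimum width for all the groups in the experiments of Zhang, Li and Guo.

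\section{Introduction}

Physics-informed neural networks (PINN) solve a partial differential equation (PDE) by minimizing its residual over a class of networks \cite{rpk}. If the solution is invariant under a finite group $G$, the class may be restricted to invariant networks. Zhang, Li and Guo \cite{zlg} do this with the symmetry-enhanced deep neural network (sDNN). Each hidden layer consists of one block of neurons for each group element, and the blocks share their weights according to the Cayley table, as in a group convolution \cite{cw}. A particular feature of \cite{zlg} is that the action need not be linear. The first layer receives the whole orbit of the input, so that a symmetry such as $(x,t)\mapsto(1/x,1/t)$ is handled in the same way as a rotation.

The approximation theorem of \cite{zlg} holds equally for both kinds of action, but it lets the blocks grow without bound, while many of the experiments use blocks of five neurons. This suggests a question: \emph{how many neurons per block does a deep sDNN need, and does the number depend on whether the group acts by matrices?} We call the number of neurons per block the width. Three lines of earlier work bear on the question.

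\emph{Narrow networks.} For scalar functions of $d$ variables, the minimum width of ReLU networks for uniform approximation is $d+1$ \cite{hs}. For $\tanh$, width $d$ fails \cite{john}, and Kidger and Lyons \cite{kl} showed that width $d+2$ suffices. Hwang related the minimum width to embeddings, in the uniform norm \cite{hw} and with first derivatives \cite{hw1}. Recent lower bounds use linking numbers \cite{rl} and immersions of projective spaces \cite{chw}. These results involve no symmetry of the network.

\emph{Invariant networks.} Universality with unlimited width is treated in \cite{yar,rav,pac}, and approximation rates in \cite{sie}. Averaging a narrow network over $G$ gives an sDNN of bounded width, but this method cannot go below width $d$ (Section 2.2). The closest results to ours are those of Li, Lin and Shen. They obtained universality of equivariant flows for transitive permutation groups \cite{lls1}, and of shift-invariant ReLU networks with small kernels and two channels, or one channel with residual connections \cite{lls2}. Their groups permute the coordinates, and their error is measured in $L^p$. This norm ignores the fixed points of the group and does not control a PDE residual.

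\emph{Flows.} Generating maps by Lie brackets of simple vector fields is a classical method \cite{al}, and flows of small families of vector fields have been used to study deep networks in \cite{clt,cd}. We use this method, together with the idea of \cite{hs,kl} of accumulating the output in a spare register. The difficulty in our setting is that there may be only one neuron per block, so that no neuron is spare. Our register is a single invariant direction spread over all the blocks.

The main contribution of the paper is the following description of the minimum width $k_m$ for approximation with $m$ derivatives.

1). If $G$ acts by a matrix representation $V$, then for every $m$
\begin{equation}\label{kappa}
k_m=\kappa(V):=\max\Big\{\dim V^G+1,\ \max_{\chi}\big\lceil \mu_\chi/d_\chi\big\rceil\Big\}.
\end{equation}
Here $V^G$ is the fixed subspace, $\chi$ runs over the irreducible complex representations, $d_\chi$ is the dimension of $\chi$, and $\mu_\chi$ is its multiplicity in $V\otimes\C$ (Theorem \ref{th-linear}).

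2). Every smooth action has $k_m\le d+1$. Among the smooth conjugates of a given nontrivial linear action, the largest value of $k_m$ is exactly $d$ (Theorem \ref{th-conj}). There are smooth involutions of $\R^d$ with $k_m=d+1$ (Theorem \ref{th-exotic}).

3). Nonlinear coordinates can reduce $k_0$ and $k_1$ from $d/2$ to $1$. They always reduce $k_2$ by less than $\sqrt{2d}$, and a reduction of order $\sqrt d$ does occur (Theorems \ref{th-hessian} and \ref{th-cyclic}).

To our knowledge, the exact minimum width for uniform approximation has not previously been determined for nontrivial groups. Section 2 defines the problem, and Section 3 develops the tools for upper and lower bounds. Section 4 proves the main theorems, Section 5 applies them to the equations of \cite{zlg}, and Section 6 concludes.

\section{Problem formulation}

\subsection{The sDNN and its width}

Let $G$ be a finite group of order $n$ with identity $e$, acting by $C^\infty$ diffeomorphisms on a nonempty open set $\Omega\subset\R^d$. Throughout, the activation $\sigma$ is $C^\infty$, is not affine, and satisfies $\sigma'>0$. This covers $\tanh$, which is used in \cite{zlg}, as well as the sigmoid and softplus functions. Convergence in $C^m$ means uniform convergence of the derivatives up to order $m$ on compact sets.

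The state of a hidden layer of width $k$ is a vector $z=(z_g)_{g\in G}$ with blocks $z_g\in\R^k$. These vectors form a space $W$, on which $G$ acts by $(hz)_g=z_{gh}$. The $i$-th \emph{channel} of $z$ consists of the $i$-th entries of all the blocks. Thus $W=R^k$, where $R$ is the real regular representation. The layers of \cite[Theorem 3.1]{zlg} are
\begin{equation}\label{layers}
\iota_{\w}(x)_g=\w\,(gx),\qquad (A_lz)_g=\sum_{h\in G}\w_l^{(h)}z_{hg}+\bb_l,\qquad \ell(z)=\sum_{g\in G}\w_Lz_g+b_L,
\end{equation}
where $\w\in\R^{k\times d}$, $\w_l^{(h)}\in\R^{k\times k}$, $\w_L\in\R^{1\times k}$ and $\bb_l\in\R^k$. An \emph{sDNN of width $k$} is a function
\begin{equation}\label{net}
N=\ell\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_2\circ\sigma\circ(\iota_{\w}+\bb_1),\qquad L\ge2,
\end{equation}
where $\sigma$ acts entrywise and $\bb_1$ is added to each block. Narrower layers are included by taking zero weights. An equivariant map into $W$ is determined by its block at $e$. Hence the $A_l$ are all the equivariant affine maps of $W$, and for a linear action the $\iota_{\w}$ are all the equivariant linear maps $\R^d\to W$. The $\ell$ are all the invariant affine functions on $W$.

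For an integer $m\ge0$, the \emph{minimum width} $k_m$ is the least $k\ge1$ such that every invariant $f\in C^m(\Omega)$ is a $C^m$ limit of sDNNs of width $k$. Smooth invariant functions are dense among the invariant $C^m$ functions, so $k_0\le k_1\le k_2\le\cdots$. If a PDE of order $m$ has an invariant solution in $C^m(\Omega)$, then sDNNs of width $k_m$ make its error and its PINN loss arbitrarily small on any compact subset of $\Omega$.

\subsection{Averaging alone does not give narrow networks}

The universality proof in \cite{zlg} averages an ordinary network over $G$. For deep networks, averaging amounts to taking $\w_l^{(h)}=0$ for $h\ne e$. For a linear action $gx=T_gx$ on $\R^d$, it gives functions $N(x)=\sum_gH(\w T_gx)$.

If $k<d$, there is a unit vector $y\in\ker\w$, and $N$ is annihilated by the product of the $n$ difference operators with steps $T_g^{-1}y$. By compactness of the sphere, any limit of such functions has the same property for some unit vector $y$. The Fourier transform shows that no nonzero compactly supported function has it. Thus any width below $d$ must come from the off-diagonal blocks of the weight matrices.

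\section{Approximation theory for narrow sDNN}

\subsection{Flows generated by the hidden layers}

Call a smooth map from an open subset of $W$ into $W$ \emph{attainable} if it is a $C^\infty$ limit of finite compositions of $\sigma$ and equivariant affine maps. Compositions and limits of attainable maps are attainable. Call a smooth vector field $X$ on $W$ \emph{admissible} if, for each real $t$, its time-$t$ map $\varphi^X_t$ is attainable on its domain of definition. We write $[X,Y]=(DY)X-(DX)Y$. Let $Q_i(z)$ be the vector whose $i$-th channel is the entrywise square of the $i$-th channel of $z$, and whose other channels are zero.

\begin{lemma}\label{lem-flow}
The admissible fields form a Lie algebra that contains $Q_1,\dots,Q_k$ and the equivariant affine fields. It is closed under $C^\infty$ limits, and under $X\mapsto A^{-1}\circ X\circ A$ for invertible equivariant linear maps $A$.
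\end{lemma}

\emph{Proof.} We use Euler's method. Let $\Psi_\tau$, $\tau>0$, be attainable maps, defined on any given compact set for small $\tau$, such that
\begin{equation}\label{euler}
(\Psi_\tau-\id)/\tau\longrightarrow X\quad\text{in }C^\infty\text{ as }\tau\to0 .
\end{equation}
Fix $t>0$ and a compact subset of the domain of $\varphi_t^X$. The uniform distance $\eta_j$ between $(\Psi_{t/M})^j$ and $\varphi^X_{jt/M}$ on this set satisfies $\eta_{j+1}\le(1+C/M)\eta_j+o(1/M)$, as long as the iterates stay in a fixed compact neighborhood of the trajectories. Hence they do stay there for large $M$, and $\eta_M\to0$. The tangent maps $(z,y)\mapsto(\Psi_\tau(z),D\Psi_\tau(z)y)$ satisfy (\ref{euler}) for the field $(X(z),DX(z)y)$, so by induction all derivatives converge as well. Thus (\ref{euler}) implies that $\varphi_t^X$ is attainable for $t>0$.

If $X$ and $Y$ are admissible, so are their real multiples. The maps $\varphi^X_\tau\varphi^Y_\tau$ and $\varphi^Y_{-\sqrt\tau}\varphi^X_{-\sqrt\tau}\varphi^Y_{\sqrt\tau}\varphi^X_{\sqrt\tau}$ satisfy (\ref{euler}) for $X+Y$ and $[X,Y]$, and changing signs gives the negative times. This proves that we have a Lie algebra. Closure under limits follows from the continuous dependence of flows on the field. The statements about affine fields and conjugation are immediate.

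Finally, choose $b$ with $\sigma''(b)\neq0$ and put $\theta=\sigma''(b)/(2\sigma'(b))$. Then
\begin{equation}\label{sigmaeps}
\sigma_\epsilon(y):=\frac{\sigma(b+\epsilon y)-\sigma(b)}{\epsilon\,\sigma'(b)}=y+\epsilon\theta y^2+O(\epsilon^2)\quad\text{in }C^\infty .
\end{equation}
Apply $\sigma_{\pm\tau/\theta}$ in the $i$-th channel and $\sigma_{\tau^2}$ in the others. This map is $\sigma$ between two equivariant affine maps, and it satisfies (\ref{euler}) for $\pm Q_i$. \qed

Let $\langle y\rangle$ denote the mean of the entries of $y\in R$. Let $s(z)$ be the mean of the first channel of $z$, and let $\one\in W$ have all entries $1$ in the first channel and $0$ in the others. We decompose
\[
z=s(z)\one+a(z),\qquad a(z)\in E:=\ker s .
\]
The coordinate $s$ will be the register, and $E$ will store the input. The next lemma says that any invariant polynomial of the stored data can be added to the register.

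\begin{lemma}\label{lem-shear}
For every $k\ge1$ and every invariant polynomial $h$ on $E$, the field $h(a)\one$ is admissible.
\end{lemma}

\emph{Proof.} Let $\mathcal F$ be the vector space of invariant polynomials for which the claim holds. It contains the affine ones. If $h\in\mathcal F$ and $A$ is an equivariant endomorphism of $E$, then $h\circ A\in\mathcal F$. Indeed, for invertible $A$ we conjugate by $s\one+a\mapsto s\one+Aa$, and in general we take the limit of $A+\delta I$.

Powers of linear forms span all polynomials. Hence the invariant polynomials on $E$ are spanned by the functions $\frac1n\sum_g\lambda(ga)^j=\langle y(a)^j\rangle$, where $\lambda$ is linear and $y(a)=(\lambda(ga))_g$ is an equivariant linear map $E\to R$.

$\bullet$ Let $k\ge2$, and let $p_j$ be the mean of the entrywise $j$-th power of the second channel. Since this channel lies in $E$, each $\langle y^j\rangle$ has the form $p_j\circ A$. We have $p_1\in\mathcal F$ and $[Q_2,p_j\one]=jp_{j+1}\one$, so all $p_j$ belong to $\mathcal F$.

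$\bullet$ Let $k=1$, and put $p_j=\langle a^j\rangle$. Now $E$ has no nonzero invariant linear form, so $y$ takes values in $E$, and again $\langle y^j\rangle=p_j\circ A$. It suffices to show that all $p_j$ belong to $\mathcal F$. Conjugating $Q_1(z)=(s\one+a)^2$ by $s\one+a\mapsto ts\one+a$ gives
\[
tX_++X_0+t^{-1}p_2\one,\qquad X_+=s^2\one+2sa,\qquad X_0=a^2-p_2\one\in E .
\]
This field is admissible for every $t\ne0$, so $X_+$, $X_0$ and $p_2\one$ are admissible. If $f,h\in\mathcal F$ are homogeneous of degrees $i,j\ge1$, Euler's identity gives
\[
[X_+,f\one]=2f\,\big((i-1)s\one-a\big),\qquad \big[h\one,[X_+,f\one]\big]=2(i+j-1)\,fh\,\one .
\]
Hence $fh\in\mathcal F$. Moreover,
\[
[X_0,p_j\one]=j\,(p_{j+1}-p_2\,p_{j-1})\,\one .
\]
Starting from $p_1=0$ and $p_2\in\mathcal F$, induction gives $p_j\in\mathcal F$ for all $j$. \qed

\begin{prop}\label{prop-upper}
Let $\Psi:W\to W$ be attainable, let $\w\in\R^{k\times d}$, and put $J_0=s\circ\Psi\circ\iota_{\w}$ and $J=a\circ\Psi\circ\iota_{\w}$. Let $K\subset\Omega$ be compact and invariant, and let $f\in C^m(\Omega)$ be invariant.

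1). If $f=\lambda J_0+h\circ J$ on $K$ for some $\lambda\in\R$ and $h\in C^m(E)$, then $f$ is a $C^m$ limit of sDNNs of width $k$ on the interior of $K$.

2). Such an $h$ exists, with $\lambda=0$, if $J$ is injective on $K$ and is an immersion at each point of $K\cap\operatorname{supp}f$.
\end{prop}

\emph{Proof.} 1). Since $J$ is equivariant and $f-\lambda J_0$ is invariant, we may replace $h$ by its average over $G$. Approximating by polynomials in $C^m$ and averaging again, we may assume that $h$ is an invariant polynomial. The map $z\mapsto(\lambda s+h(a))\one+a$ is an equivariant linear map followed by the time-one map of $h(a)\one$, so it is attainable. Therefore $\lambda J_0+h\circ J=s\circ\Psi'\circ\iota_{\w}$ with $\Psi'$ attainable. Replace $\Psi'$ by an approximating composition, and insert $\sigma_\epsilon$ directly after $\iota_{\w}$. The result has the form (\ref{net}), and $\sigma_\epsilon\to\id$ by (\ref{sigmaeps}).

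2). Each $x\in K$ has an open neighborhood $U_x$ on which $f=h_x\circ J$ for some $h_x\in C^m(E)$. If $x\notin\operatorname{supp}f$ we take $h_x=0$, and otherwise we use a local left inverse of $J$. By injectivity, the open sets $E\setminus J(K\setminus U_x)$ cover $J(K)$. A partition of unity subordinate to them combines the $h_x$ into the required $h$. \qed

\subsection{Obstructions on the fixed set}

Near a fixed point, a smooth action of a finite group is linear in suitable coordinates (Bochner's theorem, see \cite{bre}). Hence the components of the fixed set $F\subset\Omega$ are submanifolds. On $F$ all blocks of a layer coincide. So an sDNN agrees on $F$ with an ordinary network of width $k$, with matrices $\w$, $\sum_h\w_l^{(h)}$ and $n\w_L$. This lets us adapt the local extremum argument of \cite{hs,john} and the linking argument of \cite{rl}.

\begin{lemma}\label{lem-lower}
1). If $F$ has a component of dimension $d_0$, then $k_0\ge d_0+1$.

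2). Suppose that $F$ contains disjoint compact sets $K_1,K_2$, and that some cycle of positive dimension in $K_1$, with coefficients in an abelian group, does not bound in $\R^d\setminus K_2$. Then $k_0\ge d+1$.
\end{lemma}

\emph{Proof.} After an arbitrarily small perturbation of an sDNN $N$, we may assume that the matrices $\sum_h\w_l^{(h)}$ are invertible and that $\w_L\ne0$.

1). We may assume $k=d_0\ge1$. Fix a closed coordinate ball $D$ in the component, and let $\Delta_{\w}$ be the Jacobian determinant of $\w|_D:D\to\R^{d_0}$. Perturbing $\w$, we may assume $\Delta_{\w}\not\equiv0$. Since $\sigma'>0$, the function $N|_D$ has no critical point where $\Delta_{\w}\neq0$.

By the Cauchy--Binet formula, all $\Delta_{\w}$ lie in one finite-dimensional space of continuous functions on $D$. Its unit sphere is compact. Hence there are finitely many open balls in $D$ such that each nonzero function in this space vanishes nowhere on at least one of them. Choose a smooth function on $D$ with a strict local maximum in each ball, extend it to $\Omega$, and average over $G$. Every smooth function that is uniformly close to it on $D$ has a critical point in each ball. So it is not a limit of sDNNs of width $d_0$.

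2). Let $k=d$, and assume after perturbation that $\w$ is invertible. There is a smooth invariant function equal to $0$ on $K_1$ and $1$ on $K_2$. If it could be approximated, we would have $N<1/2$ on $K_1$ and $N>1/2$ on $K_2$. In the corresponding ordinary network, change $\sigma$ outside a large interval so that it becomes a homeomorphism of $\R$. The values on $K_1\cup K_2$ do not change, and the network becomes a homeomorphism of $\R^d$ followed by a nonconstant affine function. The set where it is less than $1/2$ is contractible, contains $K_1$ and misses $K_2$. This contradicts the hypothesis. \qed

\section{Minimum width under a finite group}

\subsection{Groups with matrix representation}

A real representation embeds in another exactly when the corresponding inequalities hold between the multiplicities of their complexifications. Since $\chi$ has multiplicity $d_\chi$ in $R\otimes\C$ \cite{ser}, the number $\kappa(V)$ in (\ref{kappa}) is the least $k$ such that $V\oplus\R$ embeds in $R^k$, where $\R$ is the trivial representation.

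\begin{theorem}\label{th-linear}
Suppose that $G$ acts by affine maps, with linear part $V$, and that $\Omega$ contains a fixed point, as it does when it is convex. Then $k_m=\kappa(V)$ for every $m\ge0$.
\end{theorem}

\emph{Proof.} Moving the fixed point to the origin changes only the bias $\bb_1$. So we may assume that the action is linear.

Let $k=\kappa(V)$. Since $V\oplus\R$ embeds in $W=E\oplus\R\one$, complete reducibility gives an equivariant linear injection $V\to E$. It equals $\iota_{\w}$ for some $\w$. Proposition \ref{prop-upper} with $\Psi=\id$ gives $k_m\le k$.

Let $k<\kappa(V)$. If $k\le\dim V^G$, then $k<k_0$ by Lemma \ref{lem-lower}. Otherwise $\mu_\chi>kd_\chi$ for some $\chi$, and every $\iota_{\w}$ has a nonzero kernel. Then every sDNN is constant on some line through the origin, so sDNNs cannot approximate a positive definite invariant quadratic form on a ball about the origin. Thus $\kappa(V)\le k_0\le k_m$. \qed

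\begin{cor}\label{cor-linear}
1). If $V$ is irreducible and nontrivial, then $k_m=1$.

2). If $G$ permutes transitively any number of points of $\R^c$, then $k_m=c+1$ on the space of their coordinates.
\end{cor}

\emph{Proof.} In the first case $V\oplus\R$ embeds in $R$. In the second case $V$ embeds in $R^c$ and $\dim V^G=c$. \qed

\subsection{Groups without matrix representation}

Call the action \emph{linearizable}, or a smooth conjugate of a linear action $g\mapsto T_g$, if there is a diffeomorphism $\phi:\R^d\to\Omega$ with $g\phi(v)=\phi(T_gv)$. We use the disc theorem \cite[Chapter 8]{hir}: for $d\ge2$, an orientation-preserving embedding into $\R^d$ of a finite disjoint union of smooth closed $d$-balls in $\R^d$ is the restriction of the end map of a compactly supported isotopy starting at the identity.

\begin{theorem}\label{th-conj}
Let $m\ge0$.

1). Every smooth action has $k_m\le d+1$.

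2). Every nontrivial linearizable action has $k_m\le d$.

3). Every nontrivial linear action on $\R^d$ has a smooth conjugate on $\R^d$ with $k_m=d$.
\end{theorem}

\emph{Proof.} 1). Take $\w x=(0,x)$. Then $\iota_{\w}$ is an embedding into $E$, and Proposition \ref{prop-upper} applies.

2). If $d=1$, some $g$ acts as a decreasing map of the interval $\Omega$. Then $x-gx$ has positive derivative, and it is a linear function of $a(\iota_{\w}(x))$ for $\w=1$. So Proposition \ref{prop-upper} applies.

Let $d\ge2$. We first apply Lemmas \ref{lem-flow} and \ref{lem-shear} to the trivial group with $k=d$, using the classical shear and overshear computation (compare \cite{al}). The fields $x_2^j\partial_1$ and $x_1^2\partial_1$ and their linear conjugates are admissible. The identities
\[
[x_2^j\partial_1,\,x_1^2\partial_1]=2x_1x_2^j\partial_1,\qquad
[x_1^j\partial_2,\,x_1x_2\partial_1]=x_1^{j+1}\partial_1-j\,x_2x_1^j\partial_2
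\]
show that $x_1^{j+1}\partial_1$ is admissible. Hence so is $\lambda(x)^jy$ for every linear form $\lambda$ and vector $y$. These fields span all polynomial fields, so all smooth fields are admissible. Approximating a time-dependent field by one that is piecewise constant in time, we see that end maps of compactly supported isotopies are attainable.

Now return to $G$, and let $K\subset\Omega$ be compact and invariant. Apply the disc theorem to the image under $\phi$ of a large ball, using a reflection if $\phi$ reverses orientation. We get a $C^\infty$ limit $\psi$ of ordinary networks of width $d$ with $\psi=\phi^{-1}$ near $K$. Applying $\psi$ in every block is an attainable map of $W=R^d$, and near $K$ it sends $\iota_I(\phi(v))$ to $(T_gv)_g$. The action is nontrivial, so $\kappa(V)\le d$ by (\ref{kappa}). Hence some equivariant linear map of $W$ sends the subrepresentation $\{(T_gv)_g\}\cong V$ injectively into $E$. Proposition \ref{prop-upper} applies to the composition $\Psi$ of these two maps.

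3). By part 2 we may assume $d\ge2$, and it suffices to arrange $k_0\ge d$. Put
\[
C_i=\{y\in\R^d:\ y_i=i,\ |y_j|\le i\text{ for all }j\},\qquad C=\{0\}\cup C_1\cup\dots\cup C_d .
\]
This is a disjoint union, and every line through $0$ meets some $C_i$. Let $T$ run over the matrix group $\{T_g\}$. Choose $v_0$ such that the points $Tv_0$ are distinct, and $\delta>0$ such that the sets $T(v_0+\delta C)$ are disjoint. Choose vectors $c_T$, with $c_I=0$, such that the sets $C+c_T$ are disjoint.

Each component of $T(v_0+\delta C)$ is a compact convex set in a hyperplane. Therefore the map $T(v_0+\delta y)\mapsto y+c_T$ extends from each component to an orientation-preserving affine map on a small smooth convex neighborhood. By the disc theorem these maps extend together to a diffeomorphism $\phi$ of $\R^d$. The action $gx=\phi(T_g\phi^{-1}(x))$ satisfies
\[
gy=y+c_{T_g}\qquad(y\in C).
\]
If $k<d$, then $\ker\w$ contains a point $y$ of some $C_i$. Hence $\iota_{\w}(y)=\iota_{\w}(0)$ and $N(y)=N(0)$. The orbit of $0$ misses the orbits of the $C_i$, so there is a smooth invariant function equal to $0$ at $0$ and $1$ on every $C_i$. Its uniform distance on $C$ from every such $N$ is at least $1/2$. \qed

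\begin{cor}\label{cor-plane}
Every nontrivial smooth action on a simply connected plane domain has $k_m\le2$.
\end{cor}

\emph{Proof.} Apply the uniformization theorem to an invariant Riemannian metric. The group then acts on the disc or the plane by conformal or anticonformal maps. It has a fixed point, which we move to $0$, and then it acts orthogonally. After a radial stretching in the case of the disc, we see that the action is linearizable. \qed

\subsection{An involution that needs width $d+1$}

Without symmetry the minimum width is $d+1$. In view of Theorem \ref{th-conj}, one might expect every nontrivial symmetry of $\R^d$ to lower it. This is false.

\begin{theorem}\label{th-exotic}
For each $d=5,9,13,\dots$ there is a smooth involution of $\R^d$, with a fixed set of codimension two, for which $k_m=d+1$ for every $m\ge0$.
\end{theorem}

Non-linearizable involutions are classical \cite{bre}, as are the realization of Seifert matrices \cite{ker} and the homology of branched covers \cite{dk}. We use these methods to place two linked cycles in the fixed set, and give the details.

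\medskip
\emph{Proof.} Write $d=2p+1$, with $p\ge2$ even. The proof has three parts.

$\bullet$ \emph{The branch set.} Let $P_1$ and $P_2$ be copies of the plumbing of two tangent disc bundles of $S^p$, oriented so that each has intersection matrix $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Join them by a $1$-handle to obtain $P$. Thus $P$ is a $2p$-disc with four $p$-handles. The zero sections $x_1,x_2\subset P_1$ and $x_3,x_4\subset P_2$ give a basis of $H_p(P)$.

In $P\times[-1,1]$ the attaching spheres of the handles are unknotted and unlinked by general position. Their framings are trivial because $TS^p\oplus\R$ is trivial. Hence $P\times[-1,1]$ is a boundary connected sum of four copies of $S^p\times D^{p+1}$, and it embeds in $S^d$.

Let $x^\pm$ be the two push-offs of a cycle $x$ of $P$, and let $\Theta_{ij}=\lk(x_i^+,x_j)$ be the Seifert matrix. Since $p$ is even, $\lk(x_i^-,x_j)=-\Theta_{ji}$. For a suitable orientation of $S^d$, the matrix $\Theta+\Theta^T$ is the intersection matrix of $P$. For $i\ne j$, pushing a finger of the $i$-th handle through the $j$-th handle changes $(\Theta_{ij},\Theta_{ji})$ by $\pm(1,-1)$, with either sign available, and leaves the other entries unchanged. So we may choose the embedding with
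\[
\Theta=\begin{pmatrix}1&1&1&0\\0&1&0&0\\-1&0&1&1\\0&0&0&1\end{pmatrix},\qquad
\Theta-\Theta^T=\begin{pmatrix}0&1&2&0\\-1&0&0&0\\-2&0&0&1\\0&0&-1&0\end{pmatrix}.
\]
Note that $\det(\Theta-\Theta^T)=1$.

$\bullet$ \emph{The involution.} Let $\Sigma$ be the double cover of $S^d$ branched along $\partial P$. It is a closed smooth manifold, and its covering involution is smooth, with fixed set $\partial P$. We show that $\Sigma$ is a homotopy sphere.

Let $Y$ be $S^d$ cut open along $P$. Its boundary is the double of $P$, a connected sum of four copies of $S^p\times S^p$. The manifold $\Sigma$ consists of two copies of $Y$, glued by the map $\tau$ that exchanges the two halves of the double. Since $P$ has a spine of codimension $p+1\ge3$ in $S^d$, the space $Y$ is simply connected. By Alexander duality, its reduced homology lies in degree $p$, and linking identifies $H_p(Y)$ with the dual of $H_p(P)$. The van Kampen theorem and the Mayer--Vietoris sequence show that $\Sigma$ is $(p-1)$-connected. They also show that $H_p(\Sigma)$ is generated by the images of the two inclusions $j_1,j_2:H_p(Y)\to H_p(\Sigma)$, and that $j_1(y)=j_2(\tau y)$ for each $p$-cycle $y$ in $\partial Y$.

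The doubles of the four cocores of $P$ form, up to signs, the basis of $H_p(Y)$ dual to the $x_i$. The map $\tau$ reverses their orientations, so $j_2=-j_1$. Since $\tau x_i^+=x_i^-$, it follows that $j_1(x_i^++x_i^-)=0$. The linking matrix of the classes $x_i^++x_i^-$ with the $x_j$ is the unimodular matrix $\Theta-\Theta^T$, so these classes generate $H_p(Y)$. Therefore $H_p(\Sigma)=0$, and $\Sigma$ is a homotopy sphere by Poincar\'e duality.

Let $K_i\subset\partial P$ be $\partial P_i$ with the open attaching disc of the $1$-handle removed. Delete from $\Sigma$ a fixed point outside $K_1\cup K_2$. By Stallings' theorem \cite{sta}, a contractible smooth open manifold of dimension at least five that is simply connected at infinity is diffeomorphic to Euclidean space. We thus obtain a smooth involution of $\R^d$ that fixes the disjoint compact sets $K_1$ and $K_2$ pointwise.

$\bullet$ \emph{The linked cycles.} We now use coefficients in $\Z/3$. The intersection matrix of $P_1$ sends $(1,1)$ to $(3,3)$, so $x_1+x_2$ maps to zero in $H_p(P_1,\partial P_1;\Z/3)$. Hence it is homologous in $P_1$ to a cycle $\alpha$ in $\partial P_1$. Since $p<2p-1$, we may take $\alpha$ in $K_1$. In the same way, $x_3+x_4$ is homologous in $P_2$ to a cycle $\beta$ in $K_2$. As $P_1$ and $P_2$ are disjoint, the linking number in $S^d$ is
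\[
\lk(\alpha,\beta)=\Theta_{13}+\Theta_{14}+\Theta_{23}+\Theta_{24}=1\pmod 3 .
\]
If $\alpha$ bounded a chain in $\R^d\setminus K_2\subset\Sigma\setminus K_2$, the projection of this chain would lie in $S^d\setminus K_2$, and the linking number would vanish. So Lemma \ref{lem-lower} gives $k_0\ge d+1$, and Theorem \ref{th-conj} gives equality for all $m$. \qed

\subsection{Nonlinear coordinates can lower the width}

When the action is nonlinear, the first layer receives nonlinear functions of the input, and these may be useful. We first show that their use is limited when second derivatives are approximated.

\begin{theorem}\label{th-hessian}
Suppose that a smooth action has a fixed point $x_0$, and let $V$ be the representation $T_g=Dg(x_0)$. Then $k_2>\kappa(V)-\sqrt{2d}$.
\end{theorem}

\emph{Proof.} By Bochner's theorem there is a chart $\phi(v)=x_0+v+\phi_2(v)+O(|v|^3)$, with $\phi_2$ quadratic, such that $g\phi(v)=\phi(T_gv)$. Write an sDNN of width $k=k_2$ as $N=H\circ\iota_{\w}$, where $H$ is smooth and invariant on $W$. At the fixed point $\iota_{\w}(x_0)$ the differential of $H$ is invariant, so it has the form $z\mapsto\eta\cdot\sum_gz_g$. Put
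\[
\Lambda v=(\w T_gv)_g,\qquad \xi=\w^T\eta,\qquad B_0(v)=\sum_g\phi_2(T_gv).
\]
By the chain rule, the quadratic term of $N\circ\phi$ at $0$ is
\begin{equation}\label{hess}
q(v)=q'(v)+\xi\cdot B_0(v),\qquad q'(v)=\tfrac12D^2H(\Lambda v,\Lambda v).
\end{equation}
Here $q'$ is an invariant form on $V/\ker\Lambda$, the vector $\xi$ is orthogonal to $\ker\Lambda$, and $B_0$ does not depend on the network. Every invariant quadratic form is the quadratic term of a smooth invariant function. Hence the forms (\ref{hess}) are dense among the invariant quadratic forms.

Lemma \ref{lem-lower} gives $k\ge\dim V^G+1$. Let $\rho$ be a real irreducible representation with multiplicity $\mu$ in $V$ and $\nu\ge1$ in $R$. Then $\mu/\nu=\mu_\chi/d_\chi$ for each complex constituent $\chi$ of $\rho$. Suppose that $c:=\mu-k\nu>0$. Then $\ker\Lambda$ contains $c$ copies of $\rho$.

The invariant quadratic forms on $\rho^{\mu}$ are the Hermitian $\mu\times\mu$ matrices over the division algebra $\operatorname{End}_G(\rho)$, and $q'$ restricts to a matrix of corank at least $c$. By the Schur complement formula, such matrices form an algebraic set whose codimension is the dimension of the Hermitian $c\times c$ matrices, which is at least $c(c+1)/2$. The forms $\xi\cdot B_0$ span a space of dimension at most $d$. A semialgebraic set of positive codimension is nowhere dense, so $c(c+1)\le2d$. Hence $\lceil\mu/\nu\rceil\le k+c<k+\sqrt{2d}$. \qed

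For scalar rotations we can find the best coordinates exactly. The result shows that the order $\sqrt d$ in Theorem \ref{th-hessian} is optimal, and that no such bound holds for $k_0$ or $k_1$.

\begin{theorem}\label{th-cyclic}
Let $d=2r\ge4$ and $n\ge d^2+3$. Let the group $G$ of $n$-th roots of unity act on $V=\C^r$ by scalar multiplication, so that $\kappa(V)=r$. Put
\[
k^*=r+1-\lfloor\sqrt{d+1}\rfloor .
\]
Every smooth conjugate of this action has $k_2\ge k^*$. There is a real-analytic conjugate on $\R^d$ with $k_0=k_1=1$ and $k_2=k^*$.
\end{theorem}

\emph{Proof.} Since $n\ge3$, the subrepresentations of $V$ are the complex subspaces, and the invariant quadratic forms are the Hermitian forms. For $c\geq0$ and $k=r-c$, the inequality $k\ge k^*$ is equivalent to $(c+1)^2\le d+1$, that is, to $c^2\le2k$.

$\bullet$ \emph{Lower bound.} Suppose that $k=k_2=r-c$ with $c>0$. In (\ref{hess}), $\ker\Lambda$ contains a complex subspace $U$ of dimension $c$. The choices of $U$, of a Hermitian form $q'$ on $V/U$, and of $\xi\perp U$ have $2ck$, $k^2$ and $2k$ real parameters respectively. So the forms (\ref{hess}) lie in a semialgebraic set of dimension at most $2ck+k^2+2k$. They are dense in a space of dimension $(k+c)^2$, which gives $c^2\le2k$.

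$\bullet$ \emph{The coordinates.} Let $k=k^*$ and $c=r-k\ge1$. Write $v=(v',v'')\in\C^k\times\C^c$, and identify $\C^k$ with $\C^k\times\{0\}$. A dot denotes the real inner product. Since $c^2\le2k$, there is a map $B:\C^c\to\C^k$ whose $2k$ real components are Hermitian forms that span all Hermitian forms on $\C^c$. Let $\omega\in\C^k$ be the nonzero vector with $\xi\cdot\omega=\operatorname{tr}(\xi\cdot B)$ for all $\xi\in\C^k$.

Assign the exponents $2,4,\dots,2r^2$ bijectively to the pairs $(\alpha,\beta)\in\{1,\dots,r\}^2$, and denote them by $j_{\alpha\beta}$. Put
\[
\phi(v)=v+\gamma(v)\big(B(v'')+\Pi(v)\,\omega\big),\qquad
\gamma(v)=\epsilon e^{-|v|^2},\qquad
\Pi(v)=\operatorname{Re}\sum_{\alpha,\beta}v_\alpha^{\,j_{\alpha\beta}}(1+v_\beta).
\]
For small $\epsilon>0$ we have $\|D\phi-I\|\le1/2$ everywhere, so $\phi$ is an analytic diffeomorphism of $\R^d$. Let $\zeta\in G$ act by $\phi(v)\mapsto\phi(\zeta v)$. We express all functions in the coordinate $v$, which does not affect $C^m$ convergence, and we use Proposition \ref{prop-upper} with $\Psi=\id$.

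A row $\xi\in\C^r$ of $\w$ produces the channel $y_\zeta=\xi\cdot\phi(\zeta v)$. Since $n>2(2r^2+1)$, the frequencies occurring in it are distinct modulo $n$. Its Fourier coefficients $\hat y_j=\frac1n\sum_\zeta\zeta^{-j}y_\zeta$ are therefore
\begin{equation}\label{fourier}
\begin{aligned}
&\hat y_0=\gamma\,\xi\cdot B(v''), &&\hat y_1=\tfrac12\textstyle\sum_\alpha\bar\xi_\alpha v_\alpha,\\
&\hat y_{j_{\alpha\beta}}=\tfrac12(\xi\cdot\omega)\,\gamma\,v_\alpha^{\,j_{\alpha\beta}},\qquad
&&\hat y_{j_{\alpha\beta}+1}=\tfrac12(\xi\cdot\omega)\,\gamma\,v_\alpha^{\,j_{\alpha\beta}}v_\beta .
\end{aligned}
\end{equation}
The coefficients with $j\neq0$ are linear functions of $J$. Suppose that some row has $\xi\cdot\omega\ne0$. Then $J(v)$ determines which $v_\alpha$ vanish. If $v_\alpha\ne0$, the ratios $\hat y_{j_{\alpha\beta}+1}/\hat y_{j_{\alpha\beta}}$ recover every $v_\beta$. Hence $J$ is injective, and it is an immersion away from $0$.

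Let $f_0$ be an invariant $C^m$ function whose derivatives up to order $m$ vanish at $0$. Using radial cut-offs, $f_0$ is a $C^m$ limit of invariant functions that vanish near $0$. By part 2 of Proposition \ref{prop-upper}, each of these has the form $h\circ J$ on any given ball about $0$. So it remains to match the Taylor polynomial of the target at $0$.

$\bullet$ \emph{One derivative.} An invariant $f\in C^1$ has $Df(0)=0$, because $V^G=0$. Take the single row $\xi=\omega$, and apply the preceding paragraph to $f_0=f-f(0)$. Proposition \ref{prop-upper} gives $k_0=k_1=1$.

$\bullet$ \emph{Two derivatives.} An invariant $f\in C^2$ has the expansion $f(0)+q(v)+o(|v|^2)$, with $q$ Hermitian. After adding an arbitrarily small Hermitian form to $f$, we may complete the square and write
\[
q(v)=q_1(v'+Mv'')+q_2(v''),\qquad \operatorname{tr}q_2\ne0,
\]
where $M$ is a complex matrix and $q_1,q_2$ are Hermitian. Choose $\xi_1\in\C^k$ with $\epsilon\,\xi_1\cdot B=q_2$. Then $\xi_1\cdot\omega\neq0$. Extend $\xi_1$ to a complex basis $\xi_1,\dots,\xi_k$ of $\C^k$, and let the rows of $\w$ be the linear forms $v\mapsto\xi_i\cdot(v'+Mv'')$.

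By (\ref{fourier}), $J_0=e^{-|v|^2}q_2(v'')$. The coefficients $\hat y_1$ of the $k$ channels determine $v'+Mv''$ linearly, so $q_1(v'+Mv'')=h_1\circ J$ for a polynomial $h_1$. The invariant function
\[
f_0=f-f(0)-J_0-h_1\circ J
\]
has vanishing derivatives up to order two at $0$. Hence, on each ball about $0$, $f$ is a $C^2$ limit of invariant functions $J_0+h\circ J$. Proposition \ref{prop-upper} with $\lambda=1$ gives $k_2\le k^*$. \qed

\section{Applications to PDEs}

We now determine the minimum width for the groups used in \cite{zlg}, all of which have $d=2$. We take $\Omega=\R^2$, except for the Korteweg--de Vries (KdV) equation, where $\Omega=(0,\infty)^2$. Table \ref{tab} lists the results, which hold for every $m$, together with the number $nk^2+k$ of parameters in a map $A_l$ of that width.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
Equation & Symmetry & Order & $k_m$ & Parameters per layer\\
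\midrule
any & none (PINN) & 1 & 3 & 12\\
advection & $(x,t)\mapsto(-x,-t)$ & 2 & 2 & 10\\
sine-Gordon & $(x,t)\mapsto(t,x)$ & 2 & 2 & 10\\
Poisson & reflection group & 2 & 2 & 10\\
Poisson & rotation group & 4 & 1 & 5\\
Poisson & dihedral group & 8 & 1 & 9\\
nonlinear wave & $(x,t)\mapsto(\lambda-x,\mu-t)$ & 2 & 2 & 10\\
KdV & $(x,t)\mapsto(1/x,1/t)$ & 2 & 2 & 10\\
\bottomrule
\end{tabular}
\caption{Minimum width of the sDNN for the examples of \cite{zlg}.}
\label{tab}
\end{table}

\subsection{Advection, sine-Gordon and nonlinear wave equations}

For the advection equation, $V$ consists of two copies of the sign representation, so $\kappa(V)=2$. The symmetry of the wave equation is affine with the same linear part, so Theorem \ref{th-linear} gives the same value. For the sine-Gordon equation, $V$ is the sum of the trivial and sign representations, and $\kappa(V)=\dim V^G+1=2$.

\subsection{Poisson equation}

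The rotation and dihedral groups act irreducibly on $\R^2$. By Corollary \ref{cor-linear}, one neuron per block suffices to approximate the solution $u=\cos(\pi x)\cos(\pi y)$ of \cite{zlg}, together with its Laplacian, uniformly on $[-2,2]^2$. For the reflection group $\kappa(V)=2$, and the same solution exhibits the lower bound. An sDNN of width one is monotone along the axis of reflection, where $u$ takes the values $1,-1,1$ in succession. Its maximum error is therefore at least $1$ at every depth.

\subsection{Korteweg--de Vries equation}

The logarithm linearizes the reciprocal symmetry, so $k_m\le2$ by Theorem \ref{th-conj}. For width one and $\w=(\alpha,\beta)$, the map
\[
\iota_{\w}(x,t)=(\alpha x+\beta t,\ \alpha/x+\beta/t)
\]
has Jacobian determinant $\alpha\beta(x^{-2}-t^{-2})$. After a small perturbation, $\alpha\beta\ne0$, all the $A_l$ are invertible, and $\w_L\neq0$. Then the sDNN has no critical point off the diagonal $x=t$. So it cannot approximate an invariant function with a strict local maximum off the diagonal, and $k_m=2$.

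\section{Conclusion}

The distinction between groups with and without matrix representation has no effect on the universality of wide sDNNs, but it governs that of narrow ones. For a matrix representation, the minimum width can be read off from the multiplicities, and it does not depend on the order of the PDE. For a nonlinear action it depends on the coordinates, on the linking of the fixed set, and on the number of derivatives.

Our theorems concern approximation only. They give no bounds on the depth or on the size of the weights, and they do not show that training finds the networks constructed here. We also leave two questions open. One is whether $k_m$ can continue to increase after $m=2$. The other is the least dimension in which a nontrivial action on $\R^d$ needs width $d+1$. By Theorems \ref{th-conj} and \ref{th-exotic} and Corollary \ref{cor-plane}, it is $3$, $4$ or $5$.

\end{document}
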